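\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Sg}{\mathfrak S}
\DeclareMathOperator{\Sch}{Sch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Indefinite linear-quadratic control of mean-field jump diffusions with
nondegenerate control noise: terminal data determine the cost up to an
equivalent cost functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study an inverse problem for mean-field
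linear-quadratic control with jumps (MF-LQJ). A quadratic terminal penalty is added to
an unknown cost functional. Only the mean and covariance of the optimal state at the
terminal time are recorded, as functions of the penalty and of the random initial state.
Suppose that the system is smooth in time, that the control generates noise in every
direction, and that explicit rank conditions hold, which require at least two state
variables. We prove that the data determine the cost up to an equivalent cost functional
of the form introduced by Wang and Wang. The weighting matrices may be arbitrary bounded
measurable functions of time, of any sign. This statement is false for every noise-free
system. For a scalar control without mean-field terms, and under a surjectivity
condition, the data also determine the second-moment dynamics of the system, up to a
change of clock, a change of state coordinates and a feedback transformation. The proofs
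continue the Riccati equation to complex terminal weights, where pairs of real solutions
merge, and derive Abel integral equations from this merging.

\section{Introduction}

Chen, Li and Zhou \cite{CLZ} found that a stochastic linear-quadratic (LQ) problem can be
well posed with a negative control weight, provided that the control enters the noise.
Solvability of such indefinite problems has since been studied in depth. We refer to Sun
et al.\ \cite{SLY} for deterministic coefficients, to Ding et al.\ \cite{DWXZ} for random
coefficients and jumps, and to Zhang et al.\ \cite{ZYM} for degenerate problems. The
mean-field LQ theory, with its two Riccati equations, was developed by Yong \cite{Yong}.

Yu \cite{Yu} and Huang and Yu \cite{HY} treated indefinite weights by equivalent cost
functionals. It\^o's formula, applied to a time-dependent quadratic form, changes all the
weights while changing the cost only by a constant. Li et al.\ \cite{LLY} used this idea
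for mean-field systems. Wang and Wang \cite{WW} applied it to the MF-LQJ problem, where it
gives a family $J^{HK}$ indexed by two matrix functions. They also used a feedback
transformation which leaves the Riccati equations unchanged.

We ask the converse question. When do two MF-LQJ problems differ only by such
transformations, and how much must be observed to decide this? Questions of this type go
back to Kalman \cite{Kalman}. In reinforcement learning, the passage from $J$ to $J^{HK}$
is known as reward shaping \cite{NHR}, and Cao et al.\ \cite{CCS} showed that shaping is
the only ambiguity when an entropy-regularized policy is fully observed. Recent work on
inverse LQ control covers indefinite weights \cite{ZR}, finite horizons in continuous time
\cite{CLZH}, unknown dynamics \cite{YN} and Poisson jumps \cite{DLLX}. These works observe
optimal trajectories, inputs or feedback laws. Closer to our data is the work of Liu et
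al.\ \cite{LMZ} on mean field games. They recover a time-independent running cost from the
initial value function, given for an infinite-dimensional family of initial distributions.

Here nothing is observed between the times $0$ and $T$. The experimenter varies a
finite-dimensional terminal penalty and records terminal moments, whereas the unknown
weights are arbitrary functions of time. Without noise this cannot succeed, because the
data reduce to finitely many numbers. We show that control-dependent noise makes it
succeed. The results are the following.

(i) Let the system be known, smooth in time, and subject to the ellipticity and rank
conditions of Assumption (I) below. Two bounded measurable costs $J,\tilde J$ have the same
terminal data on an open set of penalties if and only if $\tilde J=J^{HK}$ for some $H,K$
(Theorem \ref{main}). In particular, the data determine the optimal feedback on all of
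$[0,T]$.

(ii) Under the same assumptions, $d$ scalar measurements identify a cost in a bounded
$d$-dimensional affine family of inequivalent costs, with Lipschitz stability
(Corollary \ref{finite}).

(iii) For a scalar control without mean-field terms, and under Assumption (I$'$), the
system need not be known. Its second-moment dynamics and the cost are determined up to
feedback transformations, equivalent cost functionals, and changes of clock and of state
coordinates (Theorem \ref{system}).

We know of no earlier result which recovers time-varying LQ weights from such data.
Several ideas in the proof are classical. For large penalties the problem becomes a linear
one about products of solutions, as in Calder\'on's linearized problem \cite{Cal}. The
merging of two real solutions into a complex one is modelled on conformal welding for the
chordal Loewner equation (see \cite{Lind}), which is itself a scalar indefinite Riccati
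equation (Example 5.3). The last step is Abel's inversion, applied layer by layer.

Section 2 states the problem and the assumptions. Section 3 treats a pure terminal cost and
proves a completeness theorem for its optimal processes. Section 4 contains the main
results, Section 5 gives examples, and Section 6 lists what remains open.

\section{Problem formulation}

Let $\Sy^n$ be the space of real symmetric $n\times n$ matrices. A matrix $M$ of order
$n+m$ is split into blocks $M_{jk}$, $j,k=1,2$, and
$\Sch M=M_{11}-M_{12}M_{22}^{-1}M_{21}$. The filtration is generated by three independent
objects: an atomless $\sigma$-field $\mathcal F_0$, a scalar Brownian motion $W$, and a
Poisson random measure on $\R_+\times\Theta$ with intensity $\nu(d\theta)dt$ and
compensated measure $\widetilde N$. Controls are square-integrable predictable
$\R^m$-valued processes.

For a random vector $X$ we write $X^0=X-\E X$ and $X^1=\E X$. In the notation of
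\cite{WW}, our coefficients are $A^0=A$, $A^1=A+\bar A$, and so on. The state equation is
\begin{equation}\label{state}
\begin{aligned}
dX_t=\sum_{i=0}^1\Big\{&(A^i_tX^i_t+B^i_tu^i_t)dt+(C^i_tX^i_t+D^i_tu^i_t)dW_t\\
&+\int_\Theta(E^i_{t,\theta}X^i_{t-}+F^i_{t,\theta}u^i_t)\widetilde N(dt,d\theta)\Big\},
\qquad X_0=\xi\in L^2(\mathcal F_0;\R^n).
\end{aligned}
\end{equation}
With $z=\binom Xu$, a cost functional has the form
\[
J[u]=\frac12\sum_{i=0}^1\E\Big\{\langle G^iX^i_T,X^i_T\rangle
+\int_0^T\langle M^i_tz^i_t,z^i_t\rangle dt\Big\},\qquad
M^i=\begin{pmatrix}Q^i&S^i\\S^{i\top}&R^i\end{pmatrix}.
\]
The problem has \emph{no mean-field terms} if no coefficient or weight depends on $i$.
The system acts on second moments through the linear maps
\begin{gather*}
\mathcal A^i_t(P)=\begin{pmatrix}PA^i_t+A^{i\top}_tP&PB^i_t\\B_t^{i\top}P&0\end{pmatrix},\\
\Phi^i_t(P)=(C^i_t,D^i_t)^\top P(C^i_t,D^i_t)
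+\int_\Theta(E^i_{t,\theta},F^i_{t,\theta})^\top P(E^i_{t,\theta},F^i_{t,\theta})\nu(d\theta).
\end{gather*}
We put $L=\mathcal A^0+\Phi^0$ and $\Sigma^i=\Phi^i_{22}$. Two hypotheses hold throughout.

\smallskip\noindent
(H1) The coefficients of \eqref{state} are deterministic and bounded in $t$, with
$E^i,F^i$ measured in $L^2(\nu)$. The maps $\mathcal A^i_t,\Phi^i_t$ are $C^\infty$ in
$t\in[0,T]$.

\noindent
(H2) $M^i\in L^\infty(0,T;\Sy^{n+m})$ and $G^i\in\Sy^n$. No sign condition is imposed.
\smallskip

For Lipschitz $H,K:[0,T]\to\Sy^n$, let $J^{HK}$ be the cost with terminal weights
$G^0-H_T$, $G^1-K_T$ and running weights
\[
M^0+\diag(\dot H,0)+L(H),\qquad M^1+\diag(\dot K,0)+\mathcal A^1(K)+\Phi^1(H).
\]
These are the equivalent cost functionals of \cite[Section 4]{WW}, where $H,K$ are $C^1$.
The Lipschitz class is the one that matches (H2). By It\^o's formula,
\begin{equation}\label{ito}
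J^{HK}[u]=J[u]-\tfrac12\E\langle H_0\xi^0,\xi^0\rangle-\tfrac12\langle K_0\xi^1,\xi^1\rangle .
\end{equation}
We call $\tilde J$ \emph{equivalent} to $J$ if its weights agree a.e.\ with those of some
$J^{HK}$.

A \emph{penalty} is a pair $\Lambda=(\Lambda^0,\Lambda^1)\in\Sy^n\times\Sy^n$, and
inequalities between penalties are componentwise. Let $J_\Lambda$ be $J$ with $G^i$
replaced by $G^i+\Lambda^i$. Its Riccati equations are
\begin{equation}\label{ric}
\begin{aligned}
-\dot P&=\Sch\big(M^0+L(P)\big),&P_T&=G^0+\Lambda^0,\\
-\dot\Pi&=\Sch\big(M^1+\mathcal A^1(\Pi)+\Phi^1(P)\big),&\Pi_T&=G^1+\Lambda^1 .
\end{aligned}
\end{equation}
Let $\mathcal D(J)$ be the set of $\Lambda$ for which \eqref{ric} has a solution on $[0,T]$
with $R^i+\Sigma^i(P)$ uniformly positive definite, $i=0,1$. For such $\Lambda$, the cost
$(J_\Lambda)^{P\Pi}$ is a sum of squares. Hence $J_\Lambda$ has a unique optimal control,
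in which $u^i$ is a linear feedback of $X^i$, and its value is
\[
V_J(\Lambda,\xi)=\tfrac12\E\langle P_0\xi^0,\xi^0\rangle+\tfrac12\langle\Pi_0\xi^1,\xi^1\rangle .
\]
We use the following fact about the definite case (\cite[Theorem 3.1]{WW}; see also
\cite{Yong}). If $M^i\ge0$, $G^i+\Lambda^i\ge0$ and $R^i$ is uniformly positive definite,
which is Assumption (S) of \cite{WW}, then \eqref{ric} has a nonnegative solution on
$[0,T]$.

\begin{definition}
For $\Lambda\in\mathcal D(J)$, the \emph{terminal response} of $J$ is
\[
\mathcal R_J(\Lambda,\xi)=\big(\operatorname{Cov}X_T,\ \E X_T\,\E X_T^\top\big),
\]
where $X$ is the optimal state of $J_\Lambda$ starting from $\xi$.
\end{definition}

\noindent{\it\textbf{Problem IMF}}: Determine $J$ from $\mathcal R_J(\Lambda,\xi)$, given
for all $\xi$ and for $\Lambda$ in an open set.

\medskip\noindent{\it\textbf{Assumption (I)}}:
\begin{itemize}
\item[(I1)] $\Sigma^i_t(ww^\top)>0$ for all $t$, all $w\in\R^n\setminus\{0\}$ and $i=0,1$.
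\item[(I2)] For each $t$, the map $\Sigma^0_t:\Sy^n\to\Sy^m$ is onto, and for some
$v\in\R^m$ the map $y\mapsto L_t(y)\binom0v$ from $\Sy^n$ to $\R^{n+m}$ has rank at least
$m+2$.
\item[(I3)] $B^1_t$ has rank $m$ for all $t$. Moreover, either
(a) $\ker\Sigma^1_t\not\subset\ker\Sigma^0_t$ for all $t$, or (b) $\Sigma^1\equiv\Sigma^0$.
\end{itemize}

\begin{rmk}
Condition (I1) says that each nonzero control value generates noise with positive definite
covariance. Condition (I2) forces $n\ge2$ and $m\le n$. Since $W$ is scalar, (I1) can then
hold only if there are jumps. Case (I3)(b) holds whenever $\E u$ does not enter the noise.
\end{rmk}

\section{MF-LQJ problem with a pure terminal cost}

In this section (I1) holds and $J=0$, so that only the penalty is paid. We reverse time,
$r=T-t$, write a prime for $d/dr$, and regard all coefficients as functions of $r$. Linear
maps are extended to complex matrices. The symbol $\top$ involves no conjugation, and $*$
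is the adjoint. The first Riccati equation becomes
\begin{equation}\label{flow}
P'=f(r,P):=\Sch L(P),\qquad P(0)=G .
\end{equation}
Put $\Gamma=\binom{I}{\Gamma_2}$ with $\Gamma_2=-\Sigma^0(P)^{-1}L_{21}(P)$. Then
$L(P)\Gamma=\binom f0$, so that
\[
f=\Gamma^*L(P)\Gamma,\qquad \partial_Pf[Y]=\Gamma^\top L(Y)\Gamma .
\]
Among complex symmetric matrices, let
\[
\Sg=\{P:\im P>0\},\qquad \Sg^+=\{P:\im P\ge0,\ \im P\ne0\}.
\]
By (I1), $\Sigma^i(Y)\ge c(\tr Y)I$ for real $Y\ge0$, with $c>0$. Thus $\Sigma^i(P)$ is
invertible on $\Sg^+$.

\begin{lem}\label{global}
For $G\in\Sg^+$, the solution $P(r;G)$ of \eqref{flow} exists on $[0,T]$ and stays in
$\Sg^+$. It stays in $\Sg$ if $G\in\Sg$, and it is holomorphic in $G$ near each point of
$\Sg^+$. The same holds for any starting time.
\end{lem}
\begin{proof}
The matrix $Y=\im P$ solves $Y'=\Gamma^*L(Y)\Gamma$. On Hermitian matrices, the right side
is a Lyapunov operator plus a completely positive map. It therefore preserves both $Y\ge0$
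and $Y>0$. Taking traces gives
\[
(\tr Y)'\ge\big(\tfrac c2|\Gamma_2|^2-C\big)\tr Y .
\]
Hence $\tr Y$ is bounded away from zero, and
$\int_0^r|\Gamma_2|^2\le C(1+\log^+|P(r)|)$. Since $f=L_{11}+L_{12}\Gamma_2$, we also have
$|P'|\le C|P|(1+|\Gamma_2|)$. It follows that
$\log^+|P(r)|\le C+C(1+\log^+|P(r)|)^{1/2}$. So $P$ remains in a compact subset of $\Sg^+$,
near which $f$ is holomorphic in $P$.
\end{proof}

As $f(r,iP)=if(r,P)$, a real $G>0$ gives the solution $P(r;G)=-iP(r;iG)>0$. The equation
for $\Pi$ is then a deterministic Riccati equation with weight $\Phi^1(P)\ge0$ and
$\Sigma^1(P)>0$. Thus every $\Lambda>0$ lies in $\mathcal D(0)$. We denote its optimal
control by $u^\Lambda$.

We next look at real matrices where $f$ is singular. The following definition and lemma
refer to the coefficients at $r=0$.

\begin{definition}
A matrix $y\in\Sy^n$ is a \emph{fold point} if $\ker\Sigma^0(y)$ is spanned by one unit
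vector $v$, and $w:=L_{12}(y)v\ne0$.
\end{definition}

\begin{lem}\label{enough}
Let (I2) hold. There is an open dense set $\mathcal V$ of unit vectors such that, for
$v\in\mathcal V$, fold points are dense in $\mathcal Y_v=\{y:\Sigma^0(y)v=0\}$, and their
vectors $w$ span a space of dimension at least two. Under (I3)(a), some fold point
satisfies $\Sigma^1(y)>0$.
\end{lem}
\begin{proof}
Let $\mathcal V$ be the set where the rank condition in (I2) holds. It is open and dense,
because the minors are homogeneous polynomials in $v$. Since $\Sigma^0$ is onto, the map
$y\mapsto\Sigma^0(y)v$ has rank $m$. So $y\mapsto L_{12}(y)v$ has rank at least two on
$\mathcal Y_v$. Also, $\Sigma^0(\mathcal Y_v)$ consists of all symmetric matrices which
annihilate $v$, and those of rank $m-1$ are open and dense among them. This proves the
first statement.

Under (I3)(a), take $y_1\in\ker\Sigma^1$ with $\Sigma^0(y_1)\ne0$. For some real $c$, the
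matrix $y=I+cy_1$ has $\Sigma^0(y)$ singular, while $\Sigma^1(y)=\Sigma^1(I)>0$. The space
$\mathcal Y_v$ depends continuously on $v$, so $y$ is a limit of fold points.
\end{proof}

Fix a fold point $y$, and extend the coefficients smoothly to $r<0$. We call a function of
$(r,P)$ \emph{regular} if, near $(0,y)$, it is smooth, holomorphic in $P$, and real for
real $P$. The small eigenvalue $h$ of $\Sigma^0(P)$ and its eigenvector $v$, with
$v^\top v=1$, are regular. Put
\[
w=L_{12}(P)v,\qquad q=ww^\top,\qquad \kappa=\partial_Ph[q]=v^\top\Sigma^0(q)v .
\]
Then $\kappa_0:=\kappa(0,y)>0$ by (I1). Moreover, $\Sigma^0(P)^{-1}-vv^\top/h$ and $f+q/h$
are regular.

Let $\pi$ be the quotient map from $\Sy^n$ onto $\Sy^n/\R q(0,y)$, and set
$\eta=\pi(P-hq/\kappa)$. At $(0,y)$ we have $\partial_P\eta=\pi$, so $(h,\eta)$ are local
coordinates for $P$. Also $\partial_P\eta[q]=-h\,\pi\,\partial_P(q/\kappa)[q]$ is divisible
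by $h$. In these coordinates \eqref{flow} therefore reads
\begin{equation}\label{normal}
(h^2)'=a,\qquad\eta'=b,\qquad\text{with $a,b$ regular and $a=-2\kappa$ on $\{h=0\}$.}
\end{equation}

Along real solutions we may use $h$ as the parameter. This gives the smooth system
$dr/dh=2h/a$, $d\eta/dh=2hb/a$. Consider its solution with $(r,\eta)=(\tau,\hat\eta)$ at
$h=0$. Then $(\tau-r)/h^2$ is smooth and positive. After a smooth change of parameter we
obtain a curve $P^\circ(s;\tau,\hat\eta)$, smooth in all its variables, on which
\begin{equation}\label{loop}
r=\tau-s^2,\qquad h=\gamma s,\qquad\gamma>0\text{ smooth}.
\end{equation}
At $s=0$, the vector $\partial_sP^\circ$ is a nonzero multiple of $q$. For small
$\tau\ge0$, we call the part $|s|\le\sqrt\tau$ a \emph{loop}. It consists of two real
solutions of \eqref{flow} which start from
\[
G_\pm=G_\pm(\tau,\hat\eta)=P^\circ(\pm\sqrt\tau;\tau,\hat\eta)
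\]
and meet at time $\tau$. The next lemma shows that they have a common complex continuation.

\begin{lem}\label{weld}
For each small $r_1>0$, the following holds when $(\tau,\hat\eta)$ is close to
$(0,\eta(0,y))$ and $0\le\tau<r_1$. Let $G_k\in\Sg$ tend to $G_\pm$, and put
$P_k=P(\cdot\,;G_k)$, $h_k=h(\cdot,P_k)$. On $[0,r_1]$, the $P_k$ are uniformly
$\frac12$-H\"older and converge uniformly to a limit $P_\pm$ independent of the sequence,
and $1/h_k$ converges in $L^1$. Furthermore,
\[
P_\pm(r)=P^\circ(\pm\sqrt{\tau-r};\tau,\hat\eta)\quad(r\le\tau),\qquad
P_+(r)=P_-(r)\in\Sg^+\quad(\tau<r\le r_1).
\]
\end{lem}
\begin{proof}
Choose a neighborhood of $(0,y)$ on which $\re a\le-\kappa_0$ and $a,b$ are bounded. By
\eqref{normal}, the solutions stay in it on $[0,r_1]$ if $r_1$ is small. The function
$\re h_k^2$ decreases at rate at least $\kappa_0$. Hence
\begin{equation}\label{lower}
|h_k(r)|^2\ge\kappa_0|r-\tau_k|,
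\end{equation}
where $\tau_k$ minimizes $|\re h_k^2|$ on $[0,r_1]$. Since $h_k'=a/(2h_k)$, this gives the
H\"older bound and the uniform integrability of $1/h_k$. Also $\im h_k>0$, because $h_k$ is
an eigenvalue of a matrix with positive definite imaginary part.

Every uniform limit $(h,\eta)$ of a subsequence solves \eqref{normal} and has $\im h\ge0$.
On $[0,\tau)$ it equals the real solution, by continuous dependence. Hence
$(h,\eta)(\tau)=(0,\hat\eta)$. For $r>\tau$ we get $\re(-h^2)\ge\kappa_0(r-\tau)$, and so
$h=i\sqrt{-h^2}$ with the principal root. Any two such limits, for either sign, thus satisfy
\[
|h-\tilde h|\le\frac{|h^2-\tilde h^2|}{2\sqrt{\kappa_0(r-\tau)}} .
\]
Gronwall's inequality for $|h^2-\tilde h^2|+|\eta-\tilde\eta|$ shows that they coincide on
$[\tau,r_1]$. For $r>\tau$, the limit has $\im P\ge0$ and nonreal $h$, so it lies in
$\Sg^+$. The $L^1$ convergence follows from Vitali's theorem.
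\end{proof}

\begin{lem}\label{abel}
Let $k(s,\tau)$ be a smooth matrix function near $(0,0)$, let $j\in\{0,1\}$, and suppose
that $\partial_s^jk(0,0)$ is injective. If $\phi\in L^\infty$ satisfies
\[
\int_{-\sqrt\tau}^{\sqrt\tau}s^jk(s,\tau)\phi(\tau-s^2)\,ds=0
\]
for all small $\tau>0$, then $\phi=0$ a.e.\ near $0$.
\end{lem}
\begin{proof}
A smooth function which is even in $s$ is a smooth function of $s^2$ and of the other
variables \cite{Wh}. So the even part of $s^jk$ is $s^{2j}k_1(s^2,\tau)$, with $k_1$ smooth
and $k_1(0,0)=\partial_s^jk(0,0)$. Multiplying by a smooth left inverse of $k_1(0,\tau)$
gives
\[
\int_0^\tau(\tau-r)^{j-1/2}k_2(\tau,r)\phi(r)\,dr=0,\qquad k_2(\tau,\tau)=I .
\]
Integrate against $(\rho-\tau)^{-1/2}$ over $0<\tau<\rho$. The result is
$\int_0^\rho(\rho-r)^jk_3(\rho,r)\phi(r)dr=0$, where
\[
k_3(\rho,r)=\int_0^1(1-x)^{-1/2}x^{j-1/2}k_2\big(r+x(\rho-r),r\big)dx .
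\]
This kernel is smooth, and on the diagonal it is a positive multiple of $I$.
Differentiating $j+1$ times gives $|\phi(\rho)|\le C\int_0^\rho|\phi|$ a.e., so $\phi=0$.
\end{proof}

When the lemma is applied below, each fold point contributes one integral equation. If the
corresponding matrices $\partial_s^jk(0,0)$ have no common kernel, then finitely many of
them have none, and we stack these into a single equation.

The main result of this section says that the controls $u^\Lambda$ detect every nonzero
cost without state weights.

\begin{thm}\label{complete}
Let (I1) and (I2) hold. Let $J_*$ be a cost satisfying (H2), with $G^i=0$ and $Q^i=0$ for
$i=0,1$.
\begin{itemize}
\item[(i)] If $J_*[u^\Lambda]$ is independent of $\Lambda>0$ for each $\xi$ with $\E\xi=0$,
then $M^0=0$ a.e.
\item[(ii)] If this is so for every $\xi$, and (I3) holds, then also $M^1=0$ a.e.
\end{itemize}
\end{thm}
\begin{proof}
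\emph{Step 1: the weight $M^0$.} We drop the superscript from $M^0,S^0,R^0$. If $\E\xi=0$,
the optimal pair has mean zero. It\^o's formula then gives
$J_*[u^\Lambda]=\frac12\E\langle\Omega(T;\Lambda^0)\xi,\xi\rangle$, where
$\Omega(\cdot\,;G)$ solves, along $P(\cdot\,;G)$,
\begin{equation}\label{lin}
\Omega'=\partial_Pf[\Omega]+\Gamma^\top M\Gamma,\qquad\Omega(0)=0 .
\end{equation}
So $\Omega(T;G)$ equals a constant matrix $\Omega_*$ for $G>0$. Since
$\Gamma(iP)=\Gamma(P)$, the same holds at the points $iG$. By the identity theorem it holds
on all of $\Sg$.

It suffices to prove that $M=0$ near $r=0$. Indeed, suppose that $M=0$ a.e.\ on $[0,r_0]$,
with $r_0<T$. Then $\Omega(r_0;G)=0$, and $P(r_0;\Sg)$ is open in $\Sg$. By the identity
theorem, the same situation occurs with $r_0$ as the starting time.

Fix a fold point $y$, take $\hat\eta=\eta(0,y)$, and let $r_1$ be as in Lemma \ref{weld}.
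Solving \eqref{lin} backwards from $\Omega(T)=\Omega_*$ shows that
\begin{equation}\label{late}
\Omega(r_1;G)=\Xi\big(P(r_1;G)\big),\qquad G\in\Sg,
\end{equation}
where $\Xi$ is continuous on $\Sg^+$ by Lemma \ref{global}.

We have $\Gamma=\Gamma_0-\binom0vw^\top/h$, where $\Gamma_0$ is regular with upper block
$I$. Put $d=\Gamma_0^\top M\binom0v$. Then
\[
\Gamma^\top M\Gamma=\frac{(v^\top Rv)\,q}{h^2}-\frac{dw^\top+wd^\top}{h}+\Gamma_0^\top M\Gamma_0 .
\]
Write \eqref{lin} in the coordinates $(h^2,\eta)$, that is, for
$\chi=(2h\,\partial_Ph[\Omega],\,\partial_P\eta[\Omega])$. We use \eqref{normal}, the rule
$\partial/\partial(h^2)=(2h)^{-1}\partial/\partial h$, and the divisibility of
$\partial_P\eta[q]$ by $h$. The result is
\begin{equation}\label{chi}
\chi'=h^{-1}\big(\mathcal J\chi+\mathcal BM\big),\qquad\chi(0)=0,
\end{equation}
with regular linear maps $\mathcal J,\mathcal B$. At $(0,y)$, for a fixed vector $b_1$,
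\begin{equation}\label{symbol}
\mathcal BM=\big(2\kappa_0\,v^\top Rv,\ \ (v^\top Rv)\,b_1-\pi(dw^\top+wd^\top)\big).
\end{equation}

Let $G_k\to G_\pm$ in $\Sg$. By Lemma \ref{weld}, the coefficients of \eqref{chi} converge
in $L^1$. So the solutions converge uniformly to the solutions $\chi_\pm$ along $P_\pm$. By
\eqref{late}, $\chi_+(r_1)=\chi_-(r_1)$. Both solve the same linear equation on
$[\tau,r_1]$, whence $\chi_+(\tau)=\chi_-(\tau)$. Together they form a continuous function
on the loop, which by \eqref{loop} satisfies
\[
\partial_s\chi=-\frac2\gamma\big(\mathcal J\chi+\mathcal BM(\tau-s^2)\big),\qquad
\chi(\pm\sqrt\tau)=0 .
\]
Let $U(s,\tau)$ be the fundamental matrix of the homogeneous part, with $U(0,\tau)=I$.
Variation of constants gives
\[
\int_{-\sqrt\tau}^{\sqrt\tau}\gamma^{-1}U^{-1}\mathcal B\,M(\tau-s^2)\,ds=0 .
\]

It remains to check injectivity. Let a constant pair $(S,R)$ annul \eqref{symbol} at all
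fold points. By Lemma \ref{enough}, $v^\top Rv=0$ on $\mathcal V$, so $R=0$ and $d=Sv$.
Then $dw^\top+wd^\top$ is a multiple of $ww^\top$, which means $Sv\in\R w$. For
$v\in\mathcal V$ this holds for two independent vectors $w$, so $S=0$. Lemma \ref{abel}
with $j=0$ now proves (i).

\smallskip
\emph{Step 2: an identity for $M^1$.} By (i), $M^0=0$. From now on $M,S,R$ stand for
$M^1,S^1,R^1$. Along a solution $P$ of \eqref{flow}, consider the linear system
\begin{equation}\label{ext}
\begin{aligned}
x'&=-A^1x-B^1\mu,\qquad p'=A^{1\top}p+\Phi^1_{11}(P)x+\Phi^1_{12}(P)\mu,\\
0&=B^{1\top}p+\Phi^1_{21}(P)x+\Sigma^1(P)\mu .
\end{aligned}
\end{equation}
Put $e=(x,p)$ and $\zeta=\binom x\mu$. For $G=\Lambda^0$, the optimal means $x=\E X$,
$\mu=\E u^\Lambda$ and $p=\Pi x$ solve \eqref{ext}, with $p(0)=\Lambda^1x(0)$. The
hypothesis gives a matrix $\Omega_{**}$, independent of $\Lambda$, such that
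\begin{equation}\label{mean}
\int_0^T\zeta^\top M\zeta\,dr=x(T)^\top\Omega_{**}\,x(T).
\end{equation}
As $\E\xi$ and $\Lambda^1>0$ vary, $e(0)$ covers the open set $\{x^\top p>0\}$. Both sides
are quadratic in $e(0)$, so \eqref{mean} holds for all complex solutions of \eqref{ext}.
The system is invariant under $(P,p)\mapsto(iP,ip)$. By the identity theorem, \eqref{mean}
therefore holds for all $G\in\Sg$.

As in Step 1, it suffices to prove that $M=0$ near $r=0$. Splitting \eqref{mean} at $r_1$
gives
\begin{equation}\label{late1}
\int_0^{r_1}\zeta^\top M\zeta\,dr=\Xi_1\big(P(r_1),e(r_1)\big),
\end{equation}
with $\Xi_1$ continuous on $\Sg^+\times\mathbb C^{2n}$. In both cases below, the equation
for $e$ has coefficients which converge in $L^1$ as $G_k\to G_\pm$. For real $\hat e$, let
$e_\pm$ be its solutions along $P_\pm$ with $e_\pm(\tau)=\hat e$. They agree on
$[\tau,r_1]$ and are real on $[0,\tau]$. Let $e_k$ be the solution along $P_k$ with
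$e_k(r_1)=e_\pm(r_1)$. Then $e_k\to e_\pm$ uniformly. By \eqref{late1},
\begin{equation}\label{same}
\lim_k\int_0^{r_1}\zeta_k^\top M\zeta_k\,dr\quad\text{is the same for both signs.}
\end{equation}

\emph{Step 3: case (I3)(a).} Choose a fold point with $\Sigma^1(y)>0$. Then $\zeta=Ze$ and
$e'=\mathcal J_1e$, with $Z,\mathcal J_1$ regular. On the loop, $e=U_1\hat e$, where
$\partial_sU_1=-2s\mathcal J_1U_1$ and $U_1=I$ at $s=0$. Thus \eqref{same} becomes
\[
\int_{-\sqrt\tau}^{\sqrt\tau}s\,(ZU_1)^\top M(\tau-s^2)\,ZU_1\,ds=0 .
\]
At $s=\tau=0$ we have $\partial_sU_1=0$ and $\partial_sr=0$, while $\partial_sP^\circ$ is a
nonzero multiple of $q$. To apply Lemma \ref{abel} with $j=1$, we must therefore show that
$\partial_P(Z^\top MZ)[q]=0$ forces $S=R=0$. By the last equation in \eqref{ext}, this
condition reads
\[
(S^\top x+R\mu)^\top\Sigma^1(y)^{-1}\big(\Phi^1_{21}(q)x+\Sigma^1(q)\mu\big)=0 .
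\]
Here $(x,\mu)$ is arbitrary, since $B^1$ has rank $m$. The matrix
$Z_1=\Sigma^1(y)^{-1}\Sigma^1(q)$ has positive eigenvalues. Taking $x=0$ gives the Lyapunov
equation $RZ_1+Z_1^\top R=0$, so $R=0$. The terms bilinear in $x,\mu$ then give $SZ_1=0$,
so $S=0$.

\smallskip
\emph{Step 4: case (I3)(b).} Now, near any fold point, $g:=h\zeta=Ze$ and
$e'=\mathcal J_1e/h$, with $Z,\mathcal J_1$ regular. On $\{h=0\}$,
\[
g=-\binom0v\ell(e),\qquad\ell(e)=v^\top\big(B^{1\top}p+\Phi^1_{21}(P)x\big),
\]
and $\ell\not\equiv0$ because $B^1v\ne0$. By \eqref{lower}, the $g_k$ are uniformly
$\frac12$-H\"older. The integrand in \eqref{same} is $g_k^\top Mg_k/h_k^2$. It develops a
simple pole at $r=\tau$, whose residue will give $R$.

Fix a small $\tau>0$. We can choose $G_k\to G_\pm$ so that $\re h_k^2(\tau)=0$. Indeed,
start from $G_\pm(\tau',\hat\eta)+i\varepsilon I$. For small $\delta$ and then small
$\varepsilon$, Lemma \ref{weld} shows that $\re h^2(\tau)$ is positive for
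$\tau'=\tau+\delta$ and negative for $\tau'=\tau-\delta$. So it vanishes in between.

With this choice $\re h_k^2\ge0$ on $[0,\tau]$, so $\re h_k$ keeps the sign $\pm$ there.
Thus $h_k^2(\tau)\in\pm i(0,\infty)$. Let $a_k=a(\tau,P_k(\tau))$, which tends to a real
number $a_*<0$. The points $\omega_k=\tau-h_k^2(\tau)/a_k$ tend to $\tau$ nontangentially,
from the upper half-plane for the sign $+$ and from the lower one for the sign $-$. By
\eqref{normal} and the H\"older bound,
\[
h_k^2(r)=a_k(r-\omega_k)+O(|r-\tau|^{3/2}).
\]
Both $h_k^2(r)$ and $a_k(r-\omega_k)$ have real part at least $\kappa_0|r-\tau|$ in absolute
value. Hence
\[
\frac{g_k^\top Mg_k}{h_k^2}(r)=\frac{g_k(\tau)^\top M(r)g_k(\tau)}{a_k(r-\omega_k)}+\rho_k(r),
\qquad|\rho_k(r)|\le C|r-\tau|^{-1/2}.
\]
The pointwise limit of $\rho_k$ is real on $(0,\tau)$, and on $(\tau,r_1)$ it is the same
for both signs.

For a.e.\ $\tau$, the Cauchy integral $\int_0^{r_1}M(r)(r-\omega)^{-1}dr$ has nontangential
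limits from above and from below, and they differ by $2\pi iM(\tau)$
\cite[Chapters I and III]{Gar}. Taking imaginary parts in \eqref{same}, we obtain
$\ell(\hat e)^2\,v^\top R(\tau)v=0$, where $\ell,v$ are evaluated at $(\tau,P_\pm(\tau))$.
By Lemma \ref{enough}, there are finitely many fold points whose matrices $vv^\top$ span
$\Sy^m$. They still span for small $\tau$, so $R=0$ a.e.\ near $0$.

Decrease $r_1$ so that $R=0$ on $[0,r_1]$. The integrand is now $2x^\top Sg_2/h$, where
$g_2=h\mu$, and it converges in $L^1$. On the loop, $e$ solves the smooth equation
$\partial_se=-2\gamma^{-1}\mathcal J_1e$. So \eqref{same} becomes
\[
\int_{-\sqrt\tau}^{\sqrt\tau}\gamma^{-1}x^\top S(\tau-s^2)\,g_2\,ds=0,
\]
an identity of quadratic forms in $\hat e=(\hat x,\hat p)$. At $s=\tau=0$, the form is
$-\gamma^{-1}(\hat x^\top Sv)\ell(\hat e)$, which vanishes identically only if $Sv=0$. Since
$v\in\mathcal V$ is arbitrary, Lemma \ref{abel} with $j=0$ gives $S=0$ near $0$.
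\end{proof}

\section{Inverse indefinite MF-LQJ problem}

We return to the original time $t$. Under a large penalty, any indefinite cost is a small
perturbation of the problem of Section 3.

\begin{lem}\label{large}
Let (I1) hold, and let $J$ satisfy (H2).
\begin{itemize}
\item[(i)] The set $\mathcal D(J)$ is open. With $\Lambda$ it contains every
$\Lambda'\ge\Lambda$.
\item[(ii)] $V_J(\cdot,\xi)$ is real analytic on $\mathcal D(J)$, with gradient
$\frac12\mathcal R_J(\cdot,\xi)$.
\item[(iii)] If $\Lambda>0$, then $\Lambda/\varepsilon\in\mathcal D(J)$ for small
$\varepsilon>0$, and
\begin{equation}\label{born}
V_J(\Lambda/\varepsilon,\xi)=\varepsilon^{-1}V_0(\Lambda,\xi)+J[u^\Lambda]+O(\varepsilon).
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
The right sides of \eqref{ric} are bounded measurable in $t$, and analytic in $(P,\Pi)$
uniformly in $t$ near a solution. This gives openness and analyticity. Let $(P,\Pi)$ be the
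solution for $\Lambda$, and let $\Lambda'\ge\Lambda$. Then $(J_{\Lambda'})^{P\Pi}$ satisfies
Assumption (S). Adding $(P,\Pi)$ to its nonnegative Riccati solution shows that
$\Lambda'\in\mathcal D(J)$.

Let $u^*$ be optimal for $\Lambda$. The affine function $\Lambda'\mapsto J_{\Lambda'}[u^*]$
lies above $V_J$ and touches it at $\Lambda$. This identifies the gradient.

For $\Lambda>0$, the function $V_{\varepsilon J}(\Lambda,\xi)$ is defined and analytic near
$\varepsilon=0$. For $\varepsilon>0$ it equals $\varepsilon V_J(\Lambda/\varepsilon,\xi)$,
by homogeneity of \eqref{ric}. It lies below $V_0(\Lambda,\xi)+\varepsilon J[u^\Lambda]$,
with equality at $\varepsilon=0$. So its derivative there is $J[u^\Lambda]$.
\end{proof}

\begin{thm}\label{main}
Let (H1) and Assumption (I) hold, and let $J,\tilde J$ satisfy (H2). The following
statements are equivalent.
\begin{itemize}
\item[(i)] There is a nonempty open set in $\mathcal D(J)\cap\mathcal D(\tilde J)$ on which
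$\mathcal R_J(\cdot,\xi)=\mathcal R_{\tilde J}(\cdot,\xi)$ for all $\xi$.
\item[(ii)] There is such a set on which $V_{\tilde J}(\cdot,\xi)-V_J(\cdot,\xi)$ is
constant for each $\xi$.
\item[(iii)] $\tilde J=J^{HK}$ for some Lipschitz $H,K$.
\end{itemize}
If neither problem has mean-field terms, (I3) can be dropped. In that case, $\tilde J=J^{HH}$
for some $H$ as soon as the two optimal states have the same $\E[X_TX_T^\top]$, for all
deterministic $\xi$ and all $\Lambda^0=\Lambda^1$ in a nonempty open subset of $\Sy^n$.
\end{thm}
\begin{proof}
Assume (iii). The Riccati solutions of the two problems differ by $(H,K)$, and the optimal
controls coincide by \eqref{ito}. This gives (i). Statement (i) implies (ii) on a ball, by
Lemma \ref{large}(ii).

Assume (ii). Any two points of $\mathcal D(J)\cap\mathcal D(\tilde J)$ are joined by
segments to a common upper bound, so this set is connected. By analyticity,
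$V_{\tilde J}-V_J$ is constant on all of it. Letting $\varepsilon\to0$ in \eqref{born}, we
find that
\begin{equation}\label{const}
(\tilde J-J)[u^\Lambda]\ \text{ is independent of }\Lambda>0,\ \text{ for each }\xi .
\end{equation}
Let $H,K$ be the Lipschitz solutions of the linear equations
\[
\begin{aligned}
\dot H+L_{11}(H)&=\tilde Q^0-Q^0,&H_T&=G^0-\tilde G^0,\\
\dot K+\mathcal A^1_{11}(K)+\Phi^1_{11}(H)&=\tilde Q^1-Q^1,&K_T&=G^1-\tilde G^1 .
\end{aligned}
\]
The cost $J_*=\tilde J-J^{HK}$ has no terminal weights and no state weights. By \eqref{ito}
and \eqref{const}, Theorem \ref{complete} applies to it. Hence all its weights vanish,
which is (iii).

Suppose that there are no mean-field terms and $\Lambda^0=\Lambda^1$. Then $\Pi=P$ and
$K=H$. The gradient of $\langle P_0x,x\rangle$ in $\Lambda^0$ is $\E[X_TX_T^\top]$, so
$\tilde P_0-P_0$ is constant. This gives \eqref{const} for $\E\xi=0$, and Theorem
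\ref{complete}(i) finishes the proof.
\end{proof}

\begin{rmk}
By (iii), the response on one small open set of penalties determines the whole set
$\mathcal D(J)$, and the optimal feedback on $[0,T]$ for every $\Lambda\in\mathcal D(J)$.
In particular, it decides whether $0\in\mathcal D(J)$, that is, whether the original
indefinite cost has an equivalent cost functional satisfying Assumption (S).
\end{rmk}

\begin{cor}\label{finite}
Let (H1) and Assumption (I) hold. Let $J_\vartheta$, $\vartheta\in\R^d$, be an affine family
of pairwise inequivalent costs. There are $d$ pairs $(\Lambda_j,\xi_j)$ with $\Lambda_j>0$,
and for each $j$ one entry $\mathcal R^{(j)}$ of the response, with the following property.
For every ball in $\R^d$ and all sufficiently small $\varepsilon>0$, the map
\[
\vartheta\mapsto\big(\mathcal R^{(j)}_{J_\vartheta}(\Lambda_j/\varepsilon,\xi_j)\big)_{j=1}^d
\]
is injective on the ball and has a Lipschitz inverse.
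\end{cor}
\begin{proof}
The function $V_{\varepsilon J_\vartheta}(\Lambda,\xi)$ is analytic in
$(\varepsilon,\vartheta,\Lambda)$ near $\varepsilon=0$. Hence, in the $C^1$ norm on the ball,
\[
\mathcal R_{J_\vartheta}(\Lambda/\varepsilon,\xi)
=2\nabla_\Lambda V_0(\Lambda,\xi)
+2\varepsilon\nabla_\Lambda\big(J_\vartheta[u^\Lambda]\big)+O(\varepsilon^2).
\]
The entries of $\nabla_\Lambda((J_\vartheta-J_0)[u^\Lambda])$ are linear functionals of
$\vartheta$. As $(\Lambda,\xi)$ varies, they have no common kernel, because \eqref{const}
implies equivalence. Choose $d$ independent ones. After subtracting a constant and dividing
by $2\varepsilon$, the map is $C^1$-close to an invertible linear map.
\end{proof}

We now let the system be unknown as well. For the rest of this section, $m=1$ and there are
no mean-field terms. Then $v=1$, and $w=L_{12}$ and $h=L_{22}$ are linear in $P$.

\medskip\noindent{\it\textbf{Assumption (I$'$)}}: (I1) holds, and for each $t$ the map
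$(w,h):\Sy^n\to\R^{n+1}$ is onto.
\medskip

This assumption forces $n\ge2$ and implies (I2). In the next lemma we again use reversed
time, and we write $\mathcal P_r(G)=P(r;G)$.

\begin{lem}\label{local}
Let two systems, with horizons $T,\tilde T$, satisfy (H1) and (I$'$). Suppose that, on
$\Sg$, the map $\tilde{\mathcal P}_{\tilde T}$ equals $\mathcal P_T$ followed by a linear
isomorphism. Then for small $r\ge0$ there are smooth $\psi(r)\in\R$ and
$\Psi_r\in GL(\Sy^n)$, with $\psi(0)=0$, $\psi'>0$ and $\Psi_0=\mathrm{id}$, such that
\begin{equation}\label{conj}
\psi'\tilde f(\psi,\Psi P)=\Psi'P+\Psi f(r,P)
\end{equation}
as rational functions of $P$.
\end{lem}
\begin{proof}
A subscript $0$ refers to $r=0$. We first note an algebraic fact.

\smallskip\noindent
$(*)$ \emph{If a quadratic map $\mathsf g:\Sy^n\to\Sy^n$ satisfies
$\mathsf g\in\R\,w_0w_0^\top$ at each point of a nonempty open subset of $\ker h_0$, then
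$\mathsf g=\beta w_0w_0^\top+h_0\mathsf l$, with $\beta$ constant and $\mathsf l$ linear.}

\smallskip\noindent
Indeed, the first two components $w^{(1)},w^{(2)}$ of $w_0$ are independent linear forms on
$\ker h_0$. There, $\mathsf g_{11}(w^{(2)})^2=\mathsf g_{22}(w^{(1)})^2$. Hence
$\mathsf g_{11}=\beta(w^{(1)})^2$, and so $\mathsf g=\beta w_0w_0^\top$ on $\ker h_0$.

\emph{Step 1: the two systems merge the same pairs.} On $\ker h_0\cap\ker\tilde h_0$, both
$w_0$ and $\tilde w_0$ have rank at least $n-1\ge1$. So there is a common fold point $y$.
The map $(s,\hat\eta)\mapsto P^\circ(s;s^2,\hat\eta)$ is a chart of $\Sy^n$ near $y$. In it,
$s\mapsto-s$ defines a smooth involution $\sigma$, which exchanges $G_+$ and $G_-$. Its
fixed set is $\ker h_0$, where $w_0w_0^\top$ spans the $(-1)$-eigenspace of its differential.

By Lemmas \ref{global} and \ref{weld}, $\mathcal P_T$ has a boundary value at each real $G$
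near $y$, and this value is the same at $G$ and at $\sigma G$. Conversely, let two such
points have the same boundary value. By uniqueness for \eqref{flow}, their limit
trajectories agree after the later of their two times $\tau$. On each trajectory $h$
vanishes only at its own time $\tau$. So they have the same $(\tau,\hat\eta)$. Thus
$\mathcal P_T$ determines $\sigma$, and $\tilde\sigma=\sigma$ near $y$.

\emph{Step 2: normalization.} Let $\mathcal E$ be the space of pairs formed by a linear
form on $\Sy^n$ and a quadratic map $\Sy^n\to\Sy^n$. Put
\[
\mathsf f=hf=hL_{11}-ww^\top,\qquad\mathcal X_r=(h,\mathsf f)\in\mathcal E,\qquad
\mathcal E_0=\{(\alpha h_0,\ \beta\mathsf f_0+h_0\mathsf l)\},
\]
where $\alpha,\beta\in\R$ and $\mathsf l$ is linear. By Step 1 and $(*)$,
$\tilde{\mathcal X}_0\in\mathcal E_0$. Its coefficients $\alpha,\beta$ are positive, by (I1)
and the sign of $ww^\top$. Define
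\[
\hat{\mathcal X}=(\hat h,\hat{\mathsf f})
=\Big(\alpha\,\tilde h(\psi,\Psi\,\cdot),\ \
\beta\,\Psi^{-1}\tilde{\mathsf f}(\psi,\Psi\,\cdot)+\tilde h(\psi,\Psi\,\cdot)\,\mathsf l\Big).
\]
For $(\psi,\Psi)=(0,\mathrm{id})$, the map $(\alpha,\beta,\mathsf l)\mapsto\hat{\mathcal X}$
is a linear isomorphism onto $\mathcal E_0$. Fix a projection $\mathrm{pr}$ of $\mathcal E$
onto $\mathcal E_0$. The equation
$\mathrm{pr}\,\hat{\mathcal X}=\mathrm{pr}\,\mathcal X_r$ then determines
$(\alpha,\beta,\mathsf l)$ as smooth functions of $(r,\psi,\Psi)$ near $(0,0,\mathrm{id})$,
with $\alpha,\beta>0$. Let $(\psi,\Psi)$ solve
\[
\psi'=\beta/\alpha,\qquad\Psi'=-\Psi\mathsf l/\alpha,\qquad(\psi,\Psi)(0)=(0,\mathrm{id}).
\]
Then $(\delta h,\delta\mathsf f):=\hat{\mathcal X}_r-\mathcal X_r$ lies in
$\ker\mathrm{pr}$. The solutions of $P'=\hat{\mathsf f}/\hat h$ are the curves
$\Psi_r^{-1}\tilde P(\psi(r))$. So the loops of this equation are smooth images of those of
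the second system, and can be parametrized as in \eqref{loop}, with $\hat h=\hat\gamma s$.
Since $\Psi_0=\mathrm{id}$, their endpoints are exchanged by $\sigma$.

\emph{Step 3: an Abel equation.} For real $(r,P)$ near $(0,y)$, let
$\lambda(r,P)=(\tau,\hat\eta)$ label the curve $P^\circ$ of the first system through that
point. The function $\lambda$ is smooth, and
\[
\lambda=(r,\eta)+O(h^2),\qquad h\,\partial_r\lambda+\partial_P\lambda[\mathsf f]=0,\qquad
\lambda(0,\sigma G)=\lambda(0,G).
\]
On a loop of $\hat{\mathcal X}$ we have
$\partial_s(r,P)=-2\hat\gamma^{-1}(\hat h,\hat{\mathsf f})$, and $\lambda$ has equal values
at the two ends. Therefore
\[
\int_{-\sqrt\tau}^{\sqrt\tau}\hat\gamma^{-1}
\big(\delta h\,\partial_r\lambda+\partial_P\lambda[\delta\mathsf f]\big)ds=0,
\]
where $(\delta h,\delta\mathsf f)$ is taken at time $\tau-s^2$ and evaluated on the loop.

Consider a family of loops shrinking to a point $y'\in\ker h_0$ near $y$. At $s=\tau=0$, the
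kernel of this integral equation annihilates $(\delta h,\delta\mathsf f)$ exactly when
$\delta h(y')=0$ and $\delta\mathsf f(y')\in\R\,w_0(y')w_0(y')^\top$. By $(*)$, a pair with
this property for all $y'$ lies in $\mathcal E_0$. Lemma \ref{abel} with $j=0$, applied on
$\ker\mathrm{pr}$, gives $\hat{\mathcal X}_r=\mathcal X_r$ for small $r$. This is
\eqref{conj}.
\end{proof}

\begin{thm}\label{system}
Consider two problems with $m=1$ and no mean-field terms, with the same state dimension and
with horizons $T,\tilde T$. Let both satisfy (H1), (H2) and Assumption (I$'$). The following
statements are equivalent.
\begin{itemize}
\item[(i)] The optimal terminal states have the same second moment, for all deterministic
initial states and for all $\Lambda^0=\Lambda^1$ in some nonempty open subset of $\Sy^n$ on
which both responses are defined.
\item[(ii)] There are an increasing smooth diffeomorphism $\varphi:[0,T]\to[0,\tilde T]$, a
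smooth invertible matrix function
$\mathcal T_t=\left(\begin{smallmatrix}U_t&0\\k_t&c_t\end{smallmatrix}\right)$ with
$U_0,U_T\in\{\pm I\}$, and a Lipschitz function $H$, such that
\begin{align}
\dot\varphi\,\mathcal T^\top\tilde L_\varphi(Y)\mathcal T
&=L(U^\top YU)+\diag(\dot U^\top YU+U^\top Y\dot U,0),\qquad Y\in\Sy^n,\label{dyn}\\
\dot\varphi\,\mathcal T^\top\tilde M_\varphi\mathcal T
&=M+\diag(\dot H,0)+L(H),\qquad\tilde G=G-H_T .\label{cost}
\end{align}
\end{itemize}
\end{thm}

Relation \eqref{dyn} says that the substitution $\tilde X_{\varphi(t)}=U_tX_t$,
$\tilde u_{\varphi(t)}=k_tX_t+c_tu_t$ identifies the second-moment equations of the two
systems.

\begin{proof}
Suppose that \eqref{dyn} holds. We have
$\Sch(\mathcal T^\top M\mathcal T)=U^\top(\Sch M)U$. Hence
$\tilde P\mapsto U^\top\tilde P_\varphi U$ turns the second Riccati equation into that of
the first system with weights $\dot\varphi\,\mathcal T^\top\tilde M_\varphi\mathcal T$ and
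$\tilde G$. It does not change the values at the two endpoints. By Theorem \ref{main}, (i)
is then equivalent to \eqref{cost} for some $H$. So we only have to derive \eqref{dyn} from
(i).

By (i) and Lemma \ref{large}, $\tilde P_0-P_0$ is independent of the penalty. The leading
term in \eqref{born} gives $\tilde{\mathcal P}_{\tilde T}=\mathcal P_T$ on positive definite
matrices, and hence on $\Sg$. Lemma \ref{local} provides a local solution of \eqref{conj}.
Let $[0,r_*)$ be its maximal interval of existence, with $\psi'>0$.

Compare the poles in \eqref{conj}. We find that $\tilde h(\psi,\Psi P)$ is a multiple of
$h(r,P)$, and the factor is positive by continuity. On $\ker h$, the matrix $\Psi(ww^\top)$
is then a fixed positive multiple of $(\tilde w\tilde w^\top)(\psi,\Psi P)$. By (I$'$),
$\Psi_r$ maps the nonnegative matrices of rank one onto themselves. So it maps the cone of
nonnegative matrices onto itself. Every such linear map is a congruence
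$P\mapsto U^{-\top}PU^{-1}$ \cite{Sch}.

The increasing function $\psi$ has a limit at $r_*$. Since
$\tilde{\mathcal P}_{\psi(r)}=\Psi_r\mathcal P_r$ on $\Sg$, we have
\[
\Psi_r=\partial_G\tilde{\mathcal P}_{\psi(r)}(iI)\,\big(\partial_G\mathcal P_r(iI)\big)^{-1},
\]
which has an invertible limit. Because $\tilde f$ is not linear, \eqref{conj}, evaluated at
finitely many $P$, is an injective linear system for $(\psi',\Psi')$. So $(\psi,\Psi)$
locally solves a smooth differential equation, and extends smoothly to $r_*$. Moreover,
$\psi'(r_*)>0$ because $f$ is not linear.

If $r_*<T$ and $\psi(r_*)<\tilde T$, change the coordinates of the second system by the
congruence $\Psi_{r_*}$. Lemma \ref{local}, applied on the remaining intervals, then extends
the solution, a contradiction. If just one of the intervals is exhausted, the flow of the
other system over its remaining interval is a linear isomorphism. This is impossible, as
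that flow has equal boundary values at $G_+\ne G_-$. Hence $r_*=T$, $\psi(T)=\tilde T$ and
$\Psi_T=\mathrm{id}$.

Put $\varphi(t)=\tilde T-\psi(T-t)$, and choose $U_t$ smoothly so that
$\Psi_{T-t}P=U_t^{-\top}PU_t^{-1}$. Then $U=\pm I$ at both ends. Define $\hat L$ by
\eqref{dyn}, with $k=0$, $c=1$ and $\hat L$ in place of $L$. Equation \eqref{conj} says that
$\Sch\hat L=\Sch L$. Comparing poles gives a unique $c\ne0$ such that $c^2\hat h=h$, and
$c\hat w=w$ on $\ker h$. So there is a unique row vector $k$ with $c(\hat w+\hat hk^\top)=w$.
Both depend smoothly on $t$. The congruence by
$\left(\begin{smallmatrix}I&0\\k&c\end{smallmatrix}\right)$ makes the last column of
$\hat L$ equal to that of $L$, and preserves the Schur complement. It therefore takes
$\hat L$ to $L$, which is \eqref{dyn}.
\end{proof}

\section{Examples}

The first two examples satisfy the assumptions. The third shows that Theorem \ref{main}
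fails without noise, and that noise alone is not enough.

\medskip\noindent{\it\textbf{Example 5.1}}: Let $m<n$ and $\dim L^2(\nu)\ge nm$. Take any
smooth $A^i$, and let
\[
C^i=E^i=0,\qquad B^i=D^i=\binom{I_m}0,\qquad F^0=F,\quad F^1=cF,\quad c>0,
\]
where the entries of $F$ are orthonormal in $L^2(\nu)$. With $y_{[m]}$ the upper left
$m\times m$ block of $y$,
\[
\Sigma^0(y)=y_{[m]}+(\tr y)I,\qquad\Sigma^1(y)=y_{[m]}+c^2(\tr y)I .
\]
Both maps are onto, and (I1) holds. For $v=e_1$, the kernel of $y\mapsto L(y)\binom0v$ is
$\{ye_1=0,\ \tr y=0\}$. So the rank is $n+1\ge m+2$. If $c=1$, then (I3)(b) holds. If
$c\ne1$, a matrix with $\tr y=1$ and $y_{[m]}=-c^2I$ verifies (I3)(a).

For constant coefficients, (I2) and (I3)(a) follow from the nonvanishing of certain minors,
which are polynomials in the coefficients. The example shows that these polynomials are not
identically zero. So, for $m<n$ and $\dim L^2(\nu)\ge nm$, Assumption (I) holds on an open
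dense subset of the constant systems satisfying (I1).

\medskip\noindent{\it\textbf{Example 5.2}}: Let $n\ge2$ and $m=1$, and consider the smooth
system
\[
dX_t=(A_tX_t+B_tu_t)dt+D_tu_tdW_t+\int_\Theta F_{t,\theta}u_t\widetilde N(dt,d\theta).
\]
Suppose that $B_t\ne0$ and
$\Delta_t=D_tD_t^\top+\int_\Theta F_{t,\theta}F_{t,\theta}^\top\nu(d\theta)>0$ for all $t$.
Then $w(y)=yB_t$ and $h(y)=\tr(\Delta_ty)$. The map $w$ is onto. For $y=xx^\top$ with
$0\ne x\perp B_t$, we have $w=0$ and $h>0$. Thus (I$'$) holds, and both Theorem \ref{main}
and Theorem \ref{system} apply.

\medskip\noindent{\it\textbf{Example 5.3}}: (a) Take any system with $\Phi^0=\Phi^1=0$, and
the costs $\frac12\E\int_0^T\langle R_tu_t,u_t\rangle dt$ with $R$ continuous and positive
definite. Passing to $J^{HK}$ does not change $R$, so these costs are pairwise inequivalent.
For $\Lambda>0$, each of $P_0,\Pi_0$ is a linear fractional function of the penalty. Its
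coefficients form the transition matrix of a linear Hamiltonian system of order $2n$. So the
response is determined by $8n^2$ numbers which depend continuously on $R$. By invariance of
domain, it is not injective on any family of such costs with more than $8n^2$ parameters.

(b) In Example 5.2, take $A=0$, $B=0$, $\Delta=I$ and any $n\ge1$. Then (I1) holds and (I2)
fails. Let the only nonzero weight be $S_t=\beta_te_1$. Different functions $\beta$ give
inequivalent costs. Here $\dot P=\dot\Pi=\beta^2e_1e_1^\top/\tr P$, and
\[
(\tr P_0)^2=(\tr\Lambda^0)^2-2\int_0^T\beta_t^2dt .
\]
So the response depends only on $\int_0^T\beta_t^2dt$. For $n=1$, $\beta^2=2$ and an added
control weight $R$, the Riccati equation is $\dot P=2/(P+R_t)$. This is the chordal Loewner
equation with driving function $-R$, and Lemma \ref{weld} is a matrix analogue of its
welding.

\section{Concluding remarks}

For a smooth system satisfying Assumption (I), the family $J^{HK}$ is exactly the ambiguity
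left by terminal observations, even for measurable indefinite weights. For a scalar control
without mean-field terms, under Assumption (I$'$), the same observations also determine the
second-moment dynamics up to the transformations in Theorem \ref{system}.

Several questions are left open. The proof uses analytic continuation, and it gives
stability only for finite-dimensional families. For mean-field costs we need random initial
states, and we do not know whether deterministic ones suffice. We have not recovered the
system when there are several controls or mean-field terms. Finally, (I1) is used to
continue the Riccati equation past a fold point. It would be interesting to know what can be
identified when the control noise is present but degenerate.

\end{document}
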